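# Minimax Rates for Mediation Analysis with a Separately Observed Discrete Mediator under Unknown Instrument Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Wang (2026) identify natural direct and indirect effects from two samples, one recording the mediator and the other the outcome, and allow the distribution of a shared instrument to shift between them. We determine what this design costs. We take a mediator with a fixed finite number of levels, a bounded outcome, a randomized exposure and no covariates. The instrument has at most $K$ values and satisfies overlap and a quantitative completeness condition. With $n$ records per sample, we find the minimax absolute error up to constants; all rates are capped at one.

If mediator and outcome are observed together, or the shift is known, the rate is $n^{-1/2}(1+K/n)$. Under an unknown shift it is $n^{-1/2}(1+K/n)^2$ in the population where the mediator is measured. The sample size threshold for uniform consistency thus grows from $K^{2/3}$ to $K^{4/5}$. In the population where the outcome is measured, the rate is $n^{-1/2}+K/(n\log n)$. It improves to the second rate if the outcome's mean response to the mediator under exposure is an affine function, with bounded slope, of the response under no exposure. For every non-affine pair of responses the slow rate persists, even if the pair is known.

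## 1 Introduction

Mediation analysis asks how much of the effect of an exposure $T$ on an outcome $Y$ passes through a mediator $M$. In genomics and health research, $M$ and $Y$ often come from different studies. Li and Wang (2026) show that an instrumental variable (IV) $Z$ recorded in both studies restores identification, even under unmeasured mediator–outcome confounding.

Their framework lets the two studies have different instrument distributions. Their estimators are root-$n$ consistent when certain products of nuisance errors are small. One such product involves the density ratio between the studies and the first stage, the law of $M$ given $(T,Z)$. Neither function is easy to learn when $Z$ has many values: genotypes at $d$ loci have up to $3^d$ configurations, many of them rare.

It is therefore natural to ask how much better any other estimator could do, and how much of the difficulty comes from observing $M$ and $Y$ separately.

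### 1.1 Contribution

We answer both questions for a finite mediator, a bounded outcome and a randomized exposure, without covariates. The instrument has at most $K$ values. Its distributions and the first stage are restricted only by overlap and quantitative completeness. We prove matching upper and lower bounds in each row below. Here "linked" means that every record contains both $M$ and $Y$.

| Data | Target population | Minimax error, capped at 1 | Uniformly consistent iff |
|---|---|---|---|
| Linked, or separate with known shift | Either | $n^{-1/2}(1+K/n)$ | $n\gg K^{2/3}$ |
| Separate, unknown shift | Mediator source; or outcome source under Condition 2 | $n^{-1/2}(1+K/n)^2$ | $n\gg K^{4/5}$ |
| Separate, unknown shift | Outcome source | $n^{-1/2}+K/(n\log n)$ | $n\log n\gg K$ |

Separate observation alone therefore costs only a constant factor. Combined with an unknown shift of any fixed size, it changes the exponent. The two target populations also differ: in general, root-$n$ estimation is possible up to $K\asymp n$ in one, but only up to $K\asymp\sqrt n\log n$ in the other.

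For non-affine responses, we further show that the product of density-ratio and first-stage errors is unavoidable when $K\ge n\log n$. Unlimited outcome data improve the last rate by at most a subpolynomial factor.

### 1.2 Related Work

Two-sample IV estimation was popularized by Angrist and Krueger (1992). Zhao et al. (2019) observe that with heterogeneous samples it is not robust to a misspecified first stage. Our results quantify this loss for all estimators.

Using another record from the same cell as an instrument is the idea of jackknife IV (Angrist et al., 1999). The first row of the table is a benchmark in the spirit of many-instrument theory (Mikusheva and Sun, 2022). Van der Laan et al. (2025) treat nonparametric IV with many instrument values, and Schur et al. (2026) give consistent estimators for linear models with unpaired data and many environments. To our knowledge, the second row and the dichotomy between the last two rows are new.

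Our lower bounds adapt two known devices. Hiding rare cells among frequent ones comes from distribution testing (Valiant, 2011; Diakonikolas and Kane, 2016), where an exponent $4/5$ arises in a different problem (Diakonikolas et al., 2015). Moment matching and polynomial bias correction follow Wu and Yang (2016, 2019).

Robins and Ritov (1997) showed the difficulty of estimating a mean under unknown selection probabilities. Zeng et al. (2024) prove a $K/(n\log n)$ lower bound for average treatment effects with discrete covariates. We claim no novelty for that rate in the problem of transporting a mean; our contribution is to determine when mediation contains this problem. Theorem 4 is a structure-agnostic bound in the sense of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024).

### 1.3 Notation and Setup

Let $T\in\{0,1\}$, $Z\in\{1,\dots,K\}$, $M\in\{1,\dots,J\}$ and $Y\in[0,1]$. We call a value of $Z$ a *cell*. We observe $n$ independent records $(T,Z,Y)$ from source $S=0$ and, independently, $n$ records $(T,Z,M)$ from source $S=1$. Write

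$$p_z=P(Z=z\mid S=0),\qquad q_z=P(Z=z\mid S=1),\qquad \lambda_z=p_z/q_z .$$

Cells of probability zero are ignored. Let $\pi_{tz}\in\mathbb R^J$ be the probability vector of $M$ given $(T,Z)=(t,z)$, and let $\mu_{tz}=E[Y\mid t,z,S=0]$. The standard basis vectors of $\mathbb R^J$ are $\mathbf e_m$, and $\mathbf 1$ is their sum.

Put $\psi_s^{tt'}=E[Y(t,M(t'))\mid S=s]$. The natural effects are

$$\mathrm{NDE}_s=\psi_s^{10}-\psi_s^{00},\qquad \mathrm{NIE}_s=\psi_s^{11}-\psi_s^{10}.$$

Every result holds for both, and $\theta_s$ denotes either one. For a model $\mathcal Q$, let

$$\mathcal R(\theta_s,\mathcal Q)=\inf_{\hat\theta}\sup_{P\in\mathcal Q}E_P|\hat\theta-\theta_s| .$$

## 2 Identification Using IVs

We use the structural model

$$M=f_M(T,Z,U,\varepsilon_M),\qquad Y=f_Y(M,T,U,\varepsilon_Y),$$

where $U$ is an unmeasured confounder. The following assumptions specialize those of Li and Wang, so our lower bounds also apply to their larger model.

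**Assumption 1 (Exogeneity).** In each source, $T$, $Z$ and $(U,\varepsilon_M,\varepsilon_Y)$ are mutually independent, $P(T=1)=1/2$, and $\varepsilon_M\perp\varepsilon_Y\mid U$.

**Assumption 2 (No $M$–$U$ interaction).** $E[f_Y(m,t,U,\varepsilon_Y)\mid U]=\nu_t(m)+g_t(U)$ with $E[g_t(U)]=0$.

**Assumption 3 (Alignment and overlap).** The law of $(U,\varepsilon_M,\varepsilon_Y)$ is the same in both sources, and $\Lambda^{-1}q_z\le p_z\le\Lambda q_z$ for all $z$.

**Condition 1 (Quantitative completeness).** $\sum_zq_z\pi_{tz}\pi_{tz}^\top\succeq\kappa I$ for $t=0,1$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3 and Condition 1. Throughout, $J\ge2$, $\Lambda>1$, $0<\kappa\le1/(32J)$ and $B\ge1$ are fixed, while $n\ge2$ and $K\ge2J$ are arbitrary. Constants $c,C>0$, and those implicit in $\asymp$, may depend on fixed quantities but not on $n$ or $K$.

We call $\nu_t\in[0,1]^J$ the *response vector* under exposure $t$. The next lemma is the identification result of Li and Wang in this setting.

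**Lemma 1 (Identification).** *Let $\bar\pi_{t0}=\sum_zp_z\pi_{tz}$ and $\bar\pi_{t1}=\sum_zq_z\pi_{tz}$. Under Assumptions 1–3,*

$$\mu_{tz}=\nu_t^\top\pi_{tz},\qquad \psi_s^{tt'}=\nu_t^\top\bar\pi_{t's}.$$

Condition 1 makes $\nu_t$ the unique solution of the first system. The vector $\bar\pi_{t1}$ is estimated by sample frequencies. In contrast, $\bar\pi_{t0}$ describes the mediator in a population where it is never measured. The next condition makes that vector unnecessary.

**Condition 2 (Affine responses).** $\nu_1=b_0\mathbf 1+b_1\nu_0$ for some $b_0,b_1$ with $|b_1|\le B$.

Under Condition 2, $\psi_0^{10}=b_0+b_1\psi_0^{00}$, so the outcomes of unexposed units stand in for their missing mediators. The condition holds when there is no exposure–mediator interaction. It also holds for a binary mediator whose effect under $T=0$ has magnitude at least $1/B$.

Let $\mathcal P_{\rm aff}\subset\mathcal P$ be the corresponding submodel. Call $\nu=(\nu_0,\nu_1)$ *non-affine* if $\nu_1\notin\operatorname{span}(\mathbf 1,\nu_0)$. Such pairs exist for every $J\ge2$, and almost every pair is non-affine when $J\ge3$. Let $\mathcal P_\nu\subset\mathcal P$ contain the laws with response vectors $\nu$, binary $Y$ and $U=\emptyset$.

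## 3 Methods

We estimate $\nu_t$ without estimating the first stage or the shift. Within each cell, arrange the records with $T=t$, in order of appearance, into as many disjoint triples $(Y,M,M')$ as possible. Each triple uses one outcome record and two mediator records. Summing over triples, define

$$\hat G=\sum\mathbf e_{M'}\mathbf e_M^\top,\qquad \hat y=\sum\mathbf e_{M'}Y,\qquad \hat\nu_t\in\operatorname*{arg\,min}_{v\in[0,1]^J}\|\hat y-\hat Gv\| .\tag{1}$$

The residual $Y-\nu_t(M)$ has mean zero in every cell, and $M'$ serves as its instrument. The shift affects only the number of triples in each cell.

Pairs suffice in two benchmark cases.

- **Linked data.** Pair the records of source 1 within each cell and exposure level. Take $(Y,M)$ from one record and $M'$ from the other.
- **Known shift.** Take two disjoint batches of mediator records and one batch of outcome records, each of size $\lfloor n/2\rfloor$. Retain each record of the second mediator batch with probability $1/\Lambda$, and each outcome record with probability $1/(\Lambda\lambda_Z)$. The first batch supplies $M'$. Within each cell and exposure level, pair it with the retained mediator records to form $\hat G$, and separately with the retained outcome records to form $\hat y$.

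**Lemma 2 (Matching).** *Uniformly over $\mathcal P$,*

$$E\|\hat\nu_t-\nu_t\|\le Cn^{-1/2}(1+K/n)^{r-1},$$

*where $r=3$ for triples and $r=2$ in the benchmark cases.*

To estimate $\bar\pi_{t0}$, draw $N\sim\mathrm{Poi}(n/2)$ and use the first $\min(N,n)$ mediator records. Let $N_z$ count those with $(T,Z)=(t,z)$. Let $\hat\pi_{tz}$ be their empirical mediator distribution, or zero if $N_z=0$. Let $\hat p_z$ be the frequency of cell $z$ in the outcome sample. With $L=\lceil\frac18\log_2n\rceil$, define

$$\tilde\pi_{t0}=\sum_z\hat p_z\{1-d_L(N_z)\}\hat\pi_{tz},\qquad d_L(j)=\frac{(-1)^j}{L(j+1)}\binom L{j+1},\tag{2}$$

and clip each coordinate to $[0,1]$. The weights compensate for cells missing from the mediator sample.

**Lemma 3 (Transport).** *Uniformly over $\mathcal P$, $E\|\tilde\pi_{t0}-\bar\pi_{t0}\|\le C\{n^{-1/2}+K/(n\log n)\}$.*

## 4 Estimation and Minimax Properties

We substitute these estimates into Lemma 1. Under Condition 2 and for $s=0$, we instead estimate $\psi_0^{tt}$ by $2n^{-1}\sum_i1(T_i=t)Y_i$ and set

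$$\hat\psi_0^{10}=\hat b_0+\hat b_1\hat\psi_0^{00},\qquad (\hat b_0,\hat b_1)\in\operatorname*{arg\,min}_{b_0\in\mathbb R,\ |b_1|\le B}\|\hat\nu_1-b_0\mathbf 1-b_1\hat\nu_0\|_\infty .\tag{3}$$

Effect estimates are clipped to $[-1,1]$. These estimators attain the rates in Theorems 1–3. All proofs are in the Supplementary Material.

**Theorem 1 (Linked data or known shift).** *Suppose that all records contain both $M$ and $Y$, or that the samples are separate and $\lambda$ is supplied to the estimator. Then, for $s=0,1$,*

$$\mathcal R(\theta_s,\mathcal P)\asymp\min\{1,\ n^{-1/2}(1+K/n)\}.$$

From now on the samples are separate and $\lambda$ is unknown.

**Theorem 2 (The price of an unknown shift).**

$$\mathcal R(\theta_1,\mathcal P)\asymp\mathcal R(\theta_0,\mathcal P_{\rm aff})\asymp\min\{1,\ n^{-1/2}(1+K/n)^2\}.$$

*Both lower bounds hold already among laws in $\mathcal P_{\rm aff}$ with binary $Y$ and $U=\emptyset$.*

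To see where the exponent comes from, suppose $K\gg n$. Two records in one cell can be of types $MM$, $MY$ or $YY$. These types weight the cells by $q_z^2$, $p_zq_z$ and $p_z^2$, respectively. An unknown shift can exploit the different weights to imitate a change in the mediator's effect, so triples are needed. Informative cells may supply only about $n^3/K^2$ triples, while uninformative cells of probability about $1/n$ add noise of order $\sqrt n$. The resulting error is $K^2/n^{5/2}$.

The comparison with linked data is starker when $U=\emptyset$. Then $\nu_t(m)=E[Y\mid T=t,M=m]$, and linked data give the rate $n^{-1/2}$ for every $K$.

**Theorem 3 (The outcome population).** *For every fixed non-affine pair $\nu$,*

$$\mathcal R(\theta_0,\mathcal P)\asymp\mathcal R(\theta_0,\mathcal P_\nu)\asymp\min\Big\{1,\ n^{-1/2}+\frac K{n\log n}\Big\}.$$

Thus the affine relation in Condition 2 cannot be relaxed by admitting even one non-affine pair. For such a pair, some change in the mediator distribution moves $\psi_0^{10}$ while leaving the mean outcome of unexposed units unchanged.

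The same construction shows what approximate nuisance estimates can achieve.

**Theorem 4 (The nuisance product is unavoidable).** *Fix a non-affine pair $\nu$. Let $n$ be sufficiently large and $K\ge n\log n$. Suppose $n^{-1/2}\log n\le\delta_\lambda\le\min(1,\Lambda-1)$ and $0<\delta_M\le1$. There is a first stage $\pi^*$ such that the submodel*

$$\mathcal Q=\Big\{P\in\mathcal P_\nu:\ \max_z|\lambda_z-1|\le\delta_\lambda,\ \ \max_{t,z}\|\pi_{tz}-\pi^*_{tz}\|_1\le\delta_M\Big\}$$

*satisfies $\mathcal R(\theta_0,\mathcal Q)\ge c\,\delta_\lambda\delta_M$, with $c$ independent of $\delta_\lambda$ and $\delta_M$.*

The second rate condition in Theorem 5 of Li and Wang contains this product. Without further information, no estimator can remove it, even when $\nu$ is known exactly.

## 5 Extension: unlimited outcome data

Outcome studies are often much larger than mediator studies. Let $\mathcal R^\infty$ be the minimax risk when the law of $(T,Z,Y)$ in source 0 is known and $n$ mediator records are observed.

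**Theorem 5 (When outcome data replace mediator data).**

1. *If $J=2$ and $\mathcal Q=\{P\in\mathcal P:\nu_0(1)\ne\nu_0(2)\}$, then $\mathcal R^\infty(\theta_0,\mathcal Q)\le Cn^{-1/2}$ for every $K$.*
2. *For every fixed non-affine pair $\nu$,*
$$\mathcal R^\infty(\theta_0,\mathcal P_\nu)\ge c\,n^{-1/2}+c\min\{1,K/n\}\,e^{-C\sqrt{\log n}}.$$
*This risk stays bounded away from zero if $K\ge n^{1+\gamma}$ for a fixed $\gamma>0$.*

In the first case, the number of mediator records needed does not depend on $K$. In the second, uniform consistency requires $K^{1-o(1)}$ of them, however large the outcome study is.

## Supplementary Material

### S1 Identification and upper bounds

**Proof of Lemma 1.** Put $M(t',z)=f_M(t',z,U,\varepsilon_M)$. By Assumptions 1 and 2,

$$E[f_Y(M(t',z),t,U,\varepsilon_Y)\mid U,\varepsilon_M]=\nu_t(M(t',z))+g_t(U).$$

By Assumption 3, its expectation is $\nu_t^\top\pi_{t'z}$ in both sources. Taking $t'=t$ gives the first claim. Averaging over $z$ gives the second. ∎

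**Lemma S1.** *Let $y=Gv$ with $v\in[0,1]^J$, and let $\hat v$ minimize $\|\hat y-\hat Gv'\|$ over $v'\in[0,1]^J$. Then*

$$\sigma_{\min}(G)\|\hat v-v\|\le2\|\hat y-y\|+2\sqrt J\|\hat G-G\|.$$

*Proof.* On the cube, $\|\hat y-\hat Gv'\|$ and $\|y-Gv'\|$ differ by at most half the right side. The latter norm vanishes at $v$, so at $\hat v$ it is at most the right side. ∎

**Proof of Lemma 2.** Let $W_z$ be the number of groups from cell $z$ that enter $\hat G$. Given the exposures, instruments and retention indicators, the records are independent. Hence

$$G:=E\hat G=\sum_zE[W_z]\pi_{tz}\pi_{tz}^\top,\qquad E\hat y=\sum_zE[W_z]\pi_{tz}\mu_{tz}=G\nu_t.$$

In the known-shift case, this uses that the two thinned batches have cell counts with the same law.

*Variance.* Conditionally, each entry of $\hat G$ or $\hat y$ is a sum of at most $n$ independent terms in $[0,1]$. Its conditional variance is therefore at most $n$. Changing one record changes at most two group counts, each by at most one, so it changes the conditional mean by at most two. The Efron–Stein inequality then bounds the total variance by $5n$.

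*Signal.* Put $x=nq_z$. We claim that

$$E[W_z]\ge cx\min(1,x)^{r-1}.$$

The counts that determine $W_z$ are binomial with means of order $x$. If $x$ exceeds a large constant, Chebyshev's inequality gives $W_z\ge cx$ with probability at least $1/2$. Otherwise, assign a separate batch of $\lfloor n/2\rfloor$ records to each of the $r$ positions in a group. Each batch contains a suitable record with probability at least $1-e^{-c'x}\ge c''x$, independently of the others. This proves the claim.

Cells with $q_z<\kappa/(2K)$ contribute at most $\kappa/2$ in operator norm to the matrix in Condition 1. Summing over the other cells gives

$$G\succeq cn\min\{1,\kappa n/(2K)\}^{r-1}(\kappa/2)I.$$

Now apply Lemma S1. ∎

**Proof of Lemma 3.** Since $P(N>n)\le2/n$, it suffices to analyze the unclipped estimator based on all $N$ records. The counts $N_z$ are then independent Poisson variables with means $x_z=nq_z/4$, and $p_z\le4\Lambda x_z/n$.

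The Laguerre polynomial $\mathscr L_L(x)=\sum_{j=0}^L\binom Lj(-x)^j/j!$ satisfies $|\mathscr L_L(x)|\le e^{x/2}$ for $x\ge0$ (Szegő, 1975, Section 7.21). Direct summation gives

$$E[d_L(N_z)]=e^{-x_z}\frac{1-\mathscr L_L(x_z)}{Lx_z},\qquad\text{so}\qquad |E[d_L(N_z)]|\le\frac2{Lx_z}.$$

Because $d_L(0)=1$, the mean of (2) is $\sum_zp_z\{1-E[d_L(N_z)]\}\pi_{tz}$. Each coordinate therefore has bias at most $8\Lambda K/(nL)$.

Fix $m$ and put $\xi_z=\{1-d_L(N_z)\}\hat\pi_{tz}(m)$. These variables are independent of each other and of $\hat p$, so

$$\operatorname{Var}\Big(\sum_z\hat p_z\xi_z\Big)\le\frac1n\sum_zp_zE\xi_z^2+\sum_zp_z^2\operatorname{Var}(\xi_z).$$

We have $|d_L(j)|\le2^L/(j+1)$, $E(N_z+1)^{-1}\le1/x_z$ and $E(N_z+1)^{-2}\le2/x_z^2$. Consequently

$$E\{\hat\pi_{tz}(m)-\pi_{tz}(m)\}^2\le\frac1{x_z},\qquad E[d_L(N_z)^2]\le4^L\min\Big\{\frac1{x_z},\frac2{x_z^2}\Big\}.$$

The variance is thus at most $C/n+C4^LK/n^2$. Since $4^L\le4n^{1/4}$, this is at most $C\{n^{-1/2}+K/(n\log n)\}^2$. ∎

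**Upper bounds in Theorems 1–3.** The average of $2\cdot1(T=t)\mathbf e_M$ estimates $\bar\pi_{ts}$ at rate $n^{-1/2}$ in any source that records $M$. With known shift, weighting by $\lambda_Z$ does the same for $\bar\pi_{t0}$. Together with Lemma 2, this gives the upper bounds in Theorem 1 and for $\theta_1$ in Theorem 2.

For estimator (3), $\bar\pi_{00}$ is a probability vector, so

$$|\hat b_0+\hat b_1\psi_0^{00}-\psi_0^{10}|\le\|\nu_1-\hat b_0\mathbf 1-\hat b_1\nu_0\|_\infty\le2\|\hat\nu_1-\nu_1\|_\infty+2B\|\hat\nu_0-\nu_0\|_\infty .$$

Estimating $\psi_0^{00}$ and $\psi_0^{11}$ adds $O(n^{-1/2})$. This completes the upper bounds in Theorem 2.

For Theorem 3 we may assume $K\le n\log n$. Then $K^2/n^{5/2}\le CK/(n\log n)$, and Lemmas 2 and 3 give the bound. ∎

### S2 Tools for the lower bounds

A *weighted law* is specified like an ordinary law, except that the cell weights $(p_z)$ and $(q_z)$ need only have sums at least one. We normalize it by dividing by these sums.

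Its *Poisson data* are independent Poisson counts, one for each source, cell and value of the other observed variables. Each mean is $2n$ times the cell weight times the conditional probability of that value.

**Lemma S2.** *Let $\Pi_0,\Pi_1$ be priors on weighted laws whose Poisson data have marginal laws within total variation distance $1/10$. Let $I_0,I_1\subset\mathbb R$ be at distance $\Delta>0$. Suppose that, with $\Pi_i$-probability at least $9/10$, the normalized law lies in $\mathcal Q$ and has $\theta_s\in I_i$. Then $\mathcal R(\theta_s,\mathcal Q)\ge\Delta/8$ for $n\ge40$.*

*Proof.* Both sources yield at least $n$ records with probability at least $1-4/n\ge9/10$. Given the weighted law and the total counts, the records in random order are independent draws from the normalized law.

Apply an estimator with maximal risk $R$ to the first $n$ records of each source, and choose the nearer set $I_i$. Under each prior, this test errs with probability at most $2/10+2R/\Delta$. The two error probabilities sum to at least $9/10$, so $R\ge\Delta/8$. ∎

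Write $\mathrm{Poi}(\vartheta)$ for the law of independent Poisson counts with mean vector $\vartheta$.

**Lemma S3.** *Let $\Theta_0,\Theta_1$ be nonnegative random vectors of fixed dimension.*

1. *Suppose their moments agree through total degree $L$, that $\|\Theta_i\|_1\le A$, and that $\rho:=2eA/L\le1/2$. Then the mixtures $E\,\mathrm{Poi}(\Theta_i)$ are within total variation distance $\rho^L$.*
2. *Suppose their entries are at most 2, their moments agree through total degree $r-1$, and $E\|\Theta_0-\Theta_1\|_1\le C\epsilon$ under some coupling. Fix a vector $\vartheta_*$ with positive entries. For $0<\eta\le1$, put*
$$F_i=\eta\,\mathrm{Poi}(\vartheta_*)+(1-\eta)E\,\mathrm{Poi}(\eta\Theta_i).$$
*Then $\chi^2(F_1,F_0)\le C'\epsilon^2\eta^{2r-1}$.*

*Proof.* In multi-index notation, $E\,\mathrm{Poi}(\Theta)$ gives the count vector $\mathbf j$ probability

$$\sum_{\mathbf l}\frac{(-1)^{|\mathbf l|}E\Theta^{\mathbf j+\mathbf l}}{\mathbf j!\,\mathbf l!}.\tag{S1}$$

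For part 1, terms with $|\mathbf j+\mathbf l|\le L$ cancel. By the multinomial theorem, the total variation distance is at most

$$\sum_{d>L}\frac{(2A)^d}{d!}\le\sum_{d>L}\rho^d\le\rho^L.$$

For part 2, the coupling shows that moments of degree $d$ differ by at most $C\epsilon4^d$. Apply (S1) to $\eta\Theta_i$. Terms of degree below $r$ cancel, so

$$|F_1(\mathbf j)-F_0(\mathbf j)|\le C''\epsilon\eta^r\,\frac{4^{|\mathbf j|}}{\mathbf j!},\qquad F_0(\mathbf j)\ge\eta\,e^{-\|\vartheta_*\|_1}\frac{\vartheta_*^{\mathbf j}}{\mathbf j!}.$$

Square the first bound, divide by the second and sum over $\mathbf j$. The series converges because a factor $1/\mathbf j!$ remains. ∎

Every construction below uses $J$ *anchor cells* $z=1,\dots,J$ with weights $p_z=q_z=1/J$. Unless stated otherwise, $M=z$ in anchor $z$ under both exposures, $U=\emptyset$, and $Y\sim\mathrm{Bernoulli}(\nu_T(M))$. Unused cells have weight zero.

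For a non-affine pair $\nu$, fix $h\in\mathbb R^J$ such that

$$h^\top\mathbf 1=h^\top\nu_0=0,\qquad h^\top\nu_1>0,\qquad\|h\|_\infty\le1/(2J).\tag{S2}$$

**The parametric term.** Add to the anchors one cell with $p=q=1$, $\pi_1=\mathbf 1/J$ and $\pi_0=\mathbf 1/J\pm\epsilon h$. Both normalized laws lie in $\mathcal P_\nu$, have no shift, and have the same observed law in source 0. Their effects differ by a constant multiple of $\epsilon$. The Kullback–Leibler divergence between their samples is $O(n\epsilon^2)$, even for linked data. Le Cam's two-point bound gives risk at least $cn^{-1/2}$.

For $\mathcal P_{\rm aff}$, the same divergence bound and separation hold with

$$h=\frac{\mathbf e_1-\mathbf e_2}{2J},\qquad \nu_0=\frac{\mathbf 1}2+\frac{\mathbf e_1-\mathbf e_2}4,\qquad \nu_1=\mathbf 1-\nu_0 .$$

This supplies every $n^{-1/2}$ term in the lower bounds. It also covers bounded $n$, so from now on $n$ is large.

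### S3 Lower bounds in Theorems 1 and 2

Put $K'=K-J\ge K/2$ and $\eta=n/K'$. By the parametric bound, we may assume $\eta\le\eta_0$ for a small constant $\eta_0\le1/8$ chosen below. Let $r=2$ for Theorem 1 and $r=3$ for Theorem 2. Set

$$\epsilon=c_0\min\{1,\ n^{-1/2}\eta^{1-r}\},\qquad \beta_*=1/2,$$

with $c_0$ small. The two hypotheses are $\beta=\beta_*$ and $\beta=\beta_*-\epsilon$.

**Step 1: the common design.** Let $\zeta(m)=1(m=1)-1(m=2)$, and take

$$\nu_0=(1+\beta_*\zeta)/2,\qquad\nu_1=(1+\beta\zeta)/2.$$

Condition 2 holds with slope $\beta/\beta_*\in(0,1]$.

Under $T=0$, set $M=1$ in all non-anchor cells. Under $T=1$, in those cells and in anchors 1 and 2, let $M\in\{1,2\}$ with $E[\zeta(M)\mid z]=x_z$. Put $x_1=x_2=0$. Draw the $K'$ non-anchor cells independently:

- With probability $\eta$, the cell is *frequent*: $p_z=q_z=1/n$ and $x_z=0$.
- Otherwise it is *rare*: $q_z=1/K'$, $p_z=\ell/K'$ and $x_z=x$.

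The law of $(\ell,x)$ is specified in Steps 2 and 3. It always has $E\ell=1$ and $Ex^2=1/8$, with $x$ symmetric given $\ell$.

**Step 2: separate samples.** Let $\ell$ be uniform on $\{1-\delta,1,1+\delta\}$, where $\delta=(\Lambda-1)/(\Lambda+1)$. After normalization, the density ratio lies in $[\Lambda^{-1},\Lambda]$.

Given $\ell$, let $x$ equal each of $\pm1/2$ with probability $v_\beta(\ell)/2$, and zero otherwise. Define the three values of $v_\beta$ by

$$\beta^jE[\ell^jv_\beta(\ell)]=\tfrac12\beta_*^jE[\ell^j],\qquad j=0,1,2.\tag{S3}$$

This is an invertible Vandermonde system. Its solution has $v_{\beta_*}\equiv1/2$ and $|v_\beta-1/2|\le C\epsilon$, so it defines probabilities for small $c_0$.

A rare cell has seven Poisson counts. Their mean vector is $\eta\Theta$, where

$$\Theta=\Big(\frac{1\pm x}2,\quad \frac{\ell\pm\beta\ell x}2,\quad 1,\quad \frac{\ell(1\pm\beta_*)}2\Big).$$

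The entries correspond to exposed mediator, exposed outcome, unexposed mediator and unexposed outcome records. They are fixed linear functions of $(1,\ell,x,\beta\ell x)$.

Moments odd in $x$ vanish, and the law of $\ell$ does not depend on $\beta$. The remaining moments of degree at most two are $Ex^2$, $\beta E[\ell x^2]$ and $\beta^2E[\ell^2x^2]$. These agree by (S3). Thus all moments of $\Theta$ agree through degree $2=r-1$.

Couple the hypotheses so that $\ell$ agrees and $x$ agrees except with probability $C\epsilon$. Then $E\|\Theta_0-\Theta_1\|_1\le C\epsilon$.

**Step 3: linked samples.** Take $\ell=1$, and let $x$ equal each of $\pm1/2$ with probability $1/4$, and zero otherwise. Let $U$ be a uniform random sign. Under $T=1$, in the cells where $x_z$ is defined, set

$$E[\zeta(M)\mid z,U]=x_z+U/2 .$$

In every cell, set

$$P(Y=1\mid T=1,M,U)=\{1+\beta\zeta(M)+2(\beta_*-\beta)U\}/2.$$

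These are valid probabilities, and Assumptions 1–3 hold with the response vectors of Step 1. For exposed units in the cells where $x_z$ is defined, the pair $(\zeta(M),2Y-1)$ has probabilities

$$\tfrac14\{1+ix_z+j\beta x_z+ij\beta_*\},\qquad i,j\in\{-1,1\}.$$

In the other anchors, their outcome is a fair coin. Since $Ex=0$, the rare-cell mean vectors $\eta\Theta$ have equal moments through degree $1=r-1$. Using the same $x$ under both hypotheses gives $\|\Theta_0-\Theta_1\|_1\le C\epsilon$.

**Step 4: indistinguishability.** In both constructions, the anchor data have the same law under the two hypotheses. The frequent cells have a common mean vector $\vartheta_*$, which is positive in every category that can occur. Lemma S3(2) bounds the sum of the cellwise $\chi^2$ divergences by

$$CK'\epsilon^2\eta^{2r-1}=Cn\epsilon^2\eta^{2r-2}\le Cc_0^2.$$

Cells are independent under each prior. Hence a small $c_0$, not depending on $\eta_0$, makes the total variation distance at most $1/10$.

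**Step 5: membership and separation.** All $O_P$ terms in this step follow from Chebyshev's inequality, uniformly in $K$. Each total weight is $3-\eta+O_P(n^{-1/2})$.

The anchors therefore give Condition 1 for $T=0$, and on the coordinates $m\ge3$ for $T=1$. In the basis $(\mathbf e_1\pm\mathbf e_2)/\sqrt2$, the rare cells contribute

$$\tfrac12(1-\eta)\operatorname{diag}(1,1/8)+O_P(n^{-1/2})$$

to the unnormalized matrix for $T=1$. After normalization, the least eigenvalue of this block is at least $7/384-o_P(1)$, and $7/384>1/64\ge\kappa$. So Condition 1 holds with probability tending to one.

In either source, the mean of $\zeta(M)$ is $O_P(n^{-1/2})$ under $T=1$. Under $T=0$ it is $\omega+O_P(n^{-1/2})$, where $\omega=(2-\eta)/(3-\eta)\ge1/2$. Hence

$$\mathrm{NIE}_s=-\beta\omega/2+O_P(n^{-1/2}),\qquad\mathrm{NDE}_s=(\beta-\beta_*)\omega/2+O_P(n^{-1/2}).$$

The leading terms differ by at least $\epsilon/4$ between the hypotheses. Also $\epsilon\sqrt n\ge c_0\min\{\sqrt n,1/\eta_0\}$. For small $\eta_0$ and large $n$, Lemma S2 therefore applies with $\Delta=\epsilon/8$.

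This proves the lower bounds in Theorem 2 and for linked data in Theorem 1. Step 3 has $\lambda\equiv1$, and separate samples can be obtained from linked ones by deleting variables. So it also proves the known-shift lower bound. ∎

### S4 Lower bounds in Theorems 3 and 4

**A common construction.** Fix a non-affine pair and take $h$ as in (S2). Add to the anchors $K'$ cells with independent, identically distributed $(p_z,q_z,\sigma_z)$, where $\sigma_z\in\{-1,0,1\}$. Under hypothesis $\pm$, set

$$\pi_{1z}=\mathbf 1/J,\qquad\pi_{0z}=\mathbf 1/J\pm\sigma_zh .$$

With sums taken over the added cells, Lemma 1 gives

$$\mathrm{NIE}_0=\mp\Gamma,\qquad\mathrm{NDE}_0=\frac{(\nu_1-\nu_0)^\top\mathbf 1}J\pm\Gamma,\qquad\Gamma=h^\top\nu_1\,\frac{\sum_zp_z\sigma_z}{1+\sum_zp_z}.\tag{S4}$$

Since $h^\top\nu_0=0$, the outcome counts have means that are fixed multiples of $p_z$. The sign enters only through the unexposed mediator means $nq_z(1/J\pm\sigma_zh_m)$. Therefore the cellwise mean vectors have equal moments through degree $L$ whenever

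$$E[\sigma p^iq^j]=0\qquad\text{for all } i\ge0,\ j\ge1,\ i+j\le L.\tag{S5}$$

**Proof of Theorem 3.** By the parametric bound, we may assume $K\ge\sqrt n$. Set

$$L=\lceil2\log_2n\rceil,\qquad K'=\min(K-J,\ nL),\qquad a=\frac1{2000nL},\qquad\delta=\min(1,\Lambda-1).$$

We first show that no polynomial $Q$ of degree at most $L$ is uniformly within $1/8$ of $1/x$ on $[1,16L^2]$. Markov's inequality for polynomials gives $\|Q'\|_\infty\le2L^2\|Q\|_\infty/D$ on an interval of length $D$. Such a $Q$ would thus have $\|Q'\|_\infty\le3/20$, whereas $Q(1)-Q(2)\ge1/4$.

By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\tau$ on this interval, of total variation one, that annihilates these polynomials and has $\int x^{-1}d\tau\ge1/8$.

Draw $X$ from $x^{-1}|\tau|(dx)$, placing the remaining probability at zero. Put $\sigma=(d\tau/d|\tau|)(X)$ if $X>0$, and $\sigma=0$ otherwise. Then

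$$EX=1,\qquad EX^2\le16L^2,\qquad E\sigma\ge1/8,\qquad E[\sigma X^j]=0\quad(1\le j\le L).$$

Take $q=aX$ and $p=a(X+\delta|\sigma|)$. Then (S5) holds. Since $q\le p\le(1+\delta)q$, the normalized density ratio lies in $[(1+\delta)^{-1},1+\delta]$.

The Poisson means of a cell sum to $2n(p+q)\le96naL^2=0.048L$. By Lemma S3(1), the total variation distance between the hypotheses is at most $K'2^{-L}\to0$.

Next, $E\sum_zq_z=K'a\le1/2000$. With probability at least $0.999$, we therefore have $\sum_zq_z\le1$ and $\sum_zp_z\le2$. On this event the anchors ensure Condition 1.

Finally, $E[p\sigma]\ge a\delta/8$ and $\operatorname{Var}(p\sigma)\le64a^2L^2$. Chebyshev's inequality gives

$$P\Big(\sum_zp_z\sigma_z<K'a\delta/16\Big)\le\frac{2^{14}L^2}{K'\delta^2}\to0.\tag{S6}$$

Equation (S4) and Lemma S2 now give risk at least $cK'a\delta$. This is of order $\delta\min\{1,K/(n\log n)\}$. ∎

**Proof of Theorem 4.** Repeat the construction with $\delta=\delta_\lambda$ and with $\delta_Mh$ in place of $h$. Let $\pi^*$ be the first stage obtained by setting every $\sigma_z=0$. Both constraints defining $\mathcal Q$ then hold. Here $K'\asymp nL$, so $K'\delta_\lambda^2\ge cL\log^2n$ and (S6) still tends to zero. The separation in (S4) is at least $c\delta_\lambda\delta_M$. ∎

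### S5 Proof of Theorem 5

**Part 1.** The function $\mu_t$ is known. By Condition 1, it is constant exactly when $\nu_t$ is constant, in which case $\nu_t$ is known.

Otherwise, put

$$\phi_z=\frac{\mu_{tz}-\min\mu_t}{\max\mu_t-\min\mu_t},\qquad f_{tz}=(\phi_z,\ 1-\phi_z)^\top .$$

Since $J=2$, we have $\pi_{tz}=A_tf_{tz}$. The columns of $A_t$ are the first stages at cells maximizing and minimizing $\mu_t$.

Let $H_t=\sum_zq_zf_{tz}f_{tz}^\top$. Condition 1 says $A_tH_tA_t^\top\succeq\kappa I$. As $\|A_t\|^2\le2$ and $\|H_t\|\le1$, it follows that $H_t\succeq(\kappa/2)I$ and $\sigma_{\min}(A_t)\ge\sqrt\kappa$. Moreover,

$$E[f_{tZ}\mathbf e_M^\top\mid T=t,S=1]=H_tA_t^\top,\qquad A_t^\top\nu_t=(\max\mu_t,\ \min\mu_t)^\top .$$

Both $H_t$ and the left side of the first equation are means of bounded variables in the mediator sample. Lemma S1, applied to each column and then to the second equation, estimates $A_t$ and $\nu_t$ with expected error $O(n^{-1/2})$.

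Because $\nu_0$ is not constant, $\psi_0^{10}=\nu_1^\top A_0\sum_zp_zf_{0z}$. The sum in this expression is known, as are $\psi_0^{00}$ and $\psi_0^{11}$. This proves part 1.

**Part 2.** Use the common construction of Section S4 with $p_z=a$ nonrandom. The observed law in source 0 is then the same throughout both priors. Lemma S2 applies with the mediator counts as the only data.

Put $\delta=\min(1,\Lambda-1)$ and $x_l=1+\delta l/L$ for $l=0,\dots,L$. Let

$$P\{X=x_l,\ \sigma=(-1)^l\}=2^{-L}\binom Ll\frac1{x_l},$$

and place the remaining probability at $(X,\sigma)=(1,0)$. Take $q=aX$, so that overlap holds.

An $L$th finite difference annihilates polynomials of degree below $L$, which gives (S5). The finite-difference formula for $1/x$ gives

$$E\sigma=\frac{2^{-L}L!\,(\delta/L)^L}{\prod_{l=0}^Lx_l}\ge\Big(\frac\delta{4e}\Big)^L=:\omega_L .$$

Suppose that $K'a\le1$, $8ena\le1/2$, $K'(8ena)^L\to0$ and $K'\omega_L^2\to\infty$. The first requirement bounds the total weights by 3, so the anchors give Condition 1. The next two make the total variation distance tend to zero, by Lemma S3(1) with $A=4na$. The last ensures $\sum_z\sigma_z\ge K'\omega_L/2$ with probability tending to one. By (S4) and Lemma S2, the risk is at least $cK'a\omega_L$.

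For $K\ge\sqrt n$, all four requirements hold with

$$K'=\min(K-J,n),\qquad L=\lceil2\sqrt{\log n}\rceil,\qquad a=\frac{e^{-\sqrt{\log n}}}{8en}.$$

Together with the parametric bound, which also covers $K<\sqrt n$, this proves the displayed inequality.

For $K\ge n^{1+\gamma}$, take $K'=\lceil n^{1+\gamma}/2\rceil$, $a=1/K'$ and a fixed integer $L>(1+\gamma)/\gamma$. The requirements hold again, and the lower bound is a positive constant. ∎

## References

Angrist, J. D., Imbens, G. W. and Krueger, A. B. (1999). Jackknife instrumental variables estimation. *Journal of Applied Econometrics* 14, 57–67.

Angrist, J. D. and Krueger, A. B. (1992). The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. *Journal of the American Statistical Association* 87, 328–336.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv preprint.

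Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*.

Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. *FOCS*.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv preprint.

Li, S. and Wang, R. (2026). Semiparametric mediation analysis with separately observed mediator and outcome under unmeasured confounding. arXiv:2606.17232.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv preprint.

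Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing* 40, 1927–1968.

van der Laan, L., Kallus, N. and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62, 3702–3720.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv preprint.

Zhao, Q., Wang, J., Spiller, W., Bowden, J. and Small, D. S. (2019). Two-sample instrumental variable analyses using heterogeneous samples. *Statistical Science* 34, 317–333.
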